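# One Lag Is Enough: Causal Discovery under Carry-over Effects of Unlimited Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

When direct causal effects persist indefinitely, every finite window of a time series is confounded by the history before it. Li et al. (2026) propose to remove this confounding with $h$ lags when the carry-over kernel obeys a recurrence of order $h$, and ask what can be done without that restriction. We determine exactly how much history their model needs for arbitrary kernels. For every non-Gaussian noise law, one lag identifies the causal graph, and zero lags do not. For Gaussian noise, no finite number of lags suffices. Neither faithfulness nor high moments are required. For generic kernels, three consecutive observations even determine the effects at all lags. These results rest on a new uniqueness theorem for linear mixtures of infinitely many independent sources with finitely many distinct laws. We also give a finite-sample version. For sparse systems with bounded total gain and no abrupt delayed onsets, a polynomial-time algorithm recovers a graph on $d$ variables from $O(\log d)$ consecutive observations with sub-exponential non-Gaussian noise, however long the memory. With Gaussian noise, no trajectory length suffices for the same class of kernels.

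## 1 Introduction

Causal discovery from time series usually starts by adjusting for the past. Once the relevant history has been regressed out, the remaining dependence among current variables reflects their instantaneous causal relations. This requires the observed window to cover the memory of the system.

Long-term carry-over effects break this requirement. A rainfall event, a dose of a drug or a marketing campaign may act directly on outcomes long afterwards. Any finite window then has infinitely many unobserved common causes. Li et al. (2026) formalize this setting with a linear model whose edges are active at every lag. Their limited-history theorem assumes that all edges obey one linear recurrence of order $h$, and it uses $h$ lags. They leave the relaxation of this assumption as future work. Behind it lies a basic question: *must the observed history grow with the complexity of the memory?*

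We show that the answer is yes for Gaussian noise and no for every other noise law. Consider the pair $(X[t],X[t-1])$ as a mixture of all noise terms, or *shocks*, up to time $t$. A shock arriving at time $t$ has no effect on $X[t-1]$. An older shock that still matters at time $t$ also mattered at time $t-1$. Thus the current shocks are exactly those whose mixing vectors have a zero second half, and these vectors determine the graph.

The difficulty is to show that the distribution determines the mixing directions. The classical proof eliminates sources one at a time. Here there are infinitely many sources, and their directions may accumulate. We replace elimination by a degree bound, which uses the fact that a time-invariant system has only finitely many noise laws.

This paper makes four contributions.

- **Uniqueness.** We extend the Kagan–Linnik–Rao theorem on mixing directions to infinitely many sources with finitely many laws (Theorem 1).
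- **Minimal history.** The history needed for the graph is exactly one lag under non-Gaussian noise and is infinite under Gaussian noise (Theorem 5). If effects may pause, it is set by the longest pause (Theorems 2 and 4).
- **All lags from a short window.** Two or three consecutive observations determine an entire generic infinite kernel (Theorem 3).
- **Learning.** The algorithm ONSET recovers the graph with a sample size that is logarithmic in $d$ and independent of the duration of the effects (Theorem 6).

## 2 Related Work

For static linear models, the graph is identified by non-Gaussianity (Shimizu et al., 2006) or by equal noise variances (Peters & Bühlmann, 2014). VAR-LiNGAM (Hyvärinen et al., 2010) applies the first principle after regression on a history that covers the model order. Veedu et al. (2024) learn dynamical DAGs with equal noise spectra from a logarithmic number of windows. They assume exponentially decaying autocorrelations, and their window length depends on the decay constants. The window of Li et al. (2026) depends on the recurrence order. Our window depends on neither.

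Treating unobserved shocks as extra sources in independent component analysis is due to Hoyer et al. (2008) for latent confounders, and to Gong et al. (2015) and Tank et al. (2019) for subsampled series. These works use uniqueness for finitely many sources (Kagan et al., 1973; Eriksson & Koivunen, 2004). That result would suffice for our Theorem 2 if every shock had an effect of finite duration. Uniqueness theorems for infinite non-Gaussian moving averages use the law of the whole process (Cheng, 1992; Chan et al., 2006; Gouriéroux et al., 2020). Recke et al. (2026) identify generic parameters from a single snapshot, for first-order dynamics on a known graph.

Infinite linear forms have a classical literature. Marcinkiewicz (1939) compares scalar forms in identically distributed variables having all moments. Ramachandran and Ibragimov study independence of two infinite forms under conditions on coefficient ratios (see Ibragimov, 2013). Theorem 1 treats vector coefficients and needs neither kind of condition. The first step of its proof is related to the circular-harmonic analysis of the Radon transform (Cormack, 1963). Our algorithm borrows the residual-independence principle of DirectLiNGAM (Shimizu et al., 2011).

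## 3 Theoretical Guarantees

### 3.1 Notation and System Model

Observations and shocks are row vectors in $\mathbb R^d$. The system is

$$X[t]=\sum_{\tau=0}^{t}X[t-\tau]\,g(\tau)+\epsilon(t),$$

where the support of $g(0)$ is a directed acyclic graph $\mathcal G$. The shocks $\epsilon_i(t)$ are mutually independent, and $\epsilon_i(t)$ has law $\nu_i$. Point masses count as Gaussian throughout.

Define matrices $A(\tau)$ by the formal power series identity

$$\sum_{\tau\ge0}A(\tau)z^\tau=\Big(I-\sum_{\tau\ge0}g(\tau)z^\tau\Big)^{-1}.$$

Row $i$ of $A(\tau)$, written $a_i(\tau)$, is the *response* to shock $i$ after $\tau$ steps. Set $a_i(\tau)=0$ for $\tau<0$. Fix an exponent $p\in(0,2]$.

**Assumption 1** (Long-run regime). *Each $\nu_i$ has a finite $p$-th absolute moment and is centered if $p\ge1$. Moreover, $\sum_\tau\|A(\tau)\|^p<\infty$.*

This assumption is always in force. For $p=2$ it only asks for finite long-run variance, so long memory is allowed. Smaller $p$ allows heavy tails. Windows of the system converge in law to those of the stationary process

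$$X[t]=\sum_{\tau\ge0}\sum_{i=1}^d\epsilon_i(t-\tau)\,a_i(\tau),\tag{1}$$

and from now on $X$ denotes this process.

**Assumption 2** (Common skeleton). *Every $g(\tau)$ has support $\mathcal G$.*

This is the structural assumption of Li et al. (2026). We impose it only where stated. Elsewhere, lagged self-effects and feedback are allowed.

**Objective.** Let $W_h=(X[t],\dots,X[t-h])$. We say that *$h$ lags identify* a quantity in a class of models if any two models in the class with the same law of $W_h$ agree on that quantity. We seek the least $h$ that identifies $\mathcal G$. All proofs are in the Appendix.

### 3.2 Uniqueness of Infinite Mixtures

A *mixture* is a random vector $Y=\sum_k\xi_kc_k$ in $\mathbb R^m$ with countably many terms, where:

- the deterministic vectors $c_k$ satisfy $\sum_k\|c_k\|^p<\infty$;
- the $\xi_k$ are independent, have finite $p$-th absolute moments, and are centered if $p\ge1$;
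- the $\xi_k$ have only finitely many distinct laws.

Its *directions* are the lines $\mathbb Rc_k$ for which $c_k\neq0$ and $\xi_k$ is non-Gaussian.

**Theorem 1** (Uniqueness of directions). *Two mixtures with the same law have the same set of directions.*

The source laws may differ between the two mixtures. The directions may repeat, accumulate or be dense.

### 3.3 Causal Structure Recovery

**Definition 1** (Bounded pauses). *For $h\ge1$, a model belongs to $\mathcal M_h$ if, for all $i$ and $\tau\geq1$, the equalities $a_i(\tau-1)=\dots=a_i(\tau-h)=0$ imply $a_i(\tau)=0$.*

**Lemma 1.** *Under Assumption 2, if $i$ is a sink then $a_i(\tau)=0$ for all $\tau\ge1$. Otherwise $i$ has a child $j$ with $A_{ij}(\tau)=g_{ij}(\tau)\ne0$ for all $\tau\ge0$. In particular, the model belongs to $\mathcal M_1$.*

**Theorem 2** (Graph identifiability). *Among models in $\mathcal M_h$ whose noise laws are all non-Gaussian, $h$ lags identify $g(0)$. In particular, under Assumption 2, one lag identifies $\mathcal G$.*

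The noise laws may be unknown and unequal, and no kernel is excluded. A short window usually determines the distant effects as well.

**Theorem 3** (Kernel identifiability). *Consider a model as in Theorem 2. Suppose that the nonzero blocks*

$$b_i(\tau)=(a_i(\tau),\dots,a_i(\tau-h+1)),\qquad 1\le i\le d,\quad\tau\ge0,$$

*are pairwise non-parallel. Then every model in that class with the same law of $W_h$ has the same $g(\tau)$ for all $\tau$.*

*Suppose the kernel is random and, for each $n$, its free entries up to lag $n$ have a joint density. Then the conditions on the kernel hold almost surely:*

*(a) with $h=2$, if the free entries at every lag are the edges of a fixed DAG;*

*(b) with $h=1$, if $d\ge2$ and all entries at positive lags are free.*

### 3.4 When Historical Confounding Cannot Be Removed

The following class will also serve for the finite-sample guarantee.

**Definition 2** (Regular kernels). *For an integer $K\ge2$, let $\mathcal C(K)$ be the class of kernels, in any dimension, such that:*

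- *(C1) every node of $\mathcal G$ has at most $K$ parents, and the nonzero entries of $g(0)$ have absolute values in $[1/K,K]$;*
- *(C2) $\sum_i\sum_\tau|A_{ij}(\tau)|\le K$ for every $j$;*
- *(C3) $\|a_i(\tau+1)\|_\infty\le K\|a_i(\tau)\|_\infty$ for all $i$ and $\tau\ge0$.*

These conditions impose no rate of decay. A response may be spread over an arbitrarily long period, or return at full strength arbitrarily late. Condition (C3) only limits its growth in a single step.

**Theorem 4** (Indistinguishable systems). *In each case below there are two three-variable models, with edge sets $\{1\to2,1\to3,2\to3\}$ and $\{1\to2,1\to3,3\to2\}$, that have the stated properties.*

*(a) For any common noise law and any $h\ge1$, both belong to $\mathcal M_h$, satisfy (C1) and (C2) with $K=25$, and have the same law of $W_{h-1}$. For $h=1$ they also satisfy Assumption 2.*

*(b) For a common centered Gaussian noise law and any $h\ge0$, both satisfy Assumption 2, have kernels in $\mathcal C(25)$, and have the same law of $W_h$.*

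Isolated variables extend these examples to every $d\ge3$. Combining them with Theorem 2 gives the main identifiability result.

**Theorem 5** (**Minimal history**). *Let $d\ge3$, and consider all models that satisfy Assumption 2 and have a common centered noise law $\nu$. The least number of lags that identifies $\mathcal G$ is*

$$h^*(\nu)=\begin{cases}1,&\nu\text{ non-Gaussian},\\ \infty,&\nu\text{ Gaussian}.\end{cases}$$

## 4 ONSET

We now turn one-lag identifiability into a learning algorithm. The kernel lies in $\mathcal C(K)$, and the shocks share an unknown law in $\mathcal N(K)$. This is the set of centered laws with variance at most $K$ and Lévy distance at least $1/K$ from every Gaussian law. It is weakly compact. Every centered non-Gaussian law with finite variance belongs to some $\mathcal N(K)$.

ONSET searches for sparse combinations of $X[t]$ that contain only one current shock. It never estimates the lagged effects. Set

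$$L=3K^4,\qquad \beta=\frac{(K+1)^{-2K-2}}{8K^2},\qquad\alpha=\frac{\beta}{2L}.$$

### 4.1 Detecting a Shared Current Shock

A *form of width $k$* is a mixture $Y=\sum_n\xi_n(u_n,v_n,z_n)$ with $u_n,v_n\in\mathbb R$ and $z_n\in\mathbb R^k$. We require that the $\xi_n$ be i.i.d. with a law in $\mathcal N(K)$, and that each of the $k+2$ coefficient sequences have $\ell^1$ norm at most $L$. The form is:

- *exposed* if some $n$ has $|u_n|\ge\alpha$, $|v_n|\ge\alpha$ and $z_n=0$;
- *covered* if, for every $n$ with $u_nv_n\ne0$ and $|u_n|\ge L/k$, some index $r\le L/|u_n|$ has $|z_{n,r}|\ge|u_n|/L$.

In our application the last $k$ coordinates are lagged variables. An exposed form contains a shared shock that they miss. In a covered form they register every large shared shock.

Let $\Omega_k$ be the finite set of vectors in $[-k,k]^{k+2}$ whose entries are multiples of $1/k!$. The *signature* of $Y$ is $\Phi(Y)=(\mathbb E e^{\mathrm i\omega\cdot Y})_{\omega\in\Omega_k}$. Distances between signatures are in the maximum norm.

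**Lemma 2** (Uniform separation). *There are $k$ and $\delta>0$, depending only on $K$, such that the signatures of any exposed form and any covered form of width $k$ are at distance at least $\delta$.*

Fix these $k$ and $\delta$. Fix also a finite set $\mathcal S$ of exposed signatures such that every exposed signature is within $\delta/8$ of $\mathcal S$.

### 4.2 Searching for Single-shock Combinations

A *candidate* is a column vector $w\in\mathbb R^d$ with $\|w\|_\infty=1$ and at most $K+1$ nonzero entries. For a node $j$, a number $|x|\le K^2$ and a list $T$ of $k$ nodes, with repetitions allowed, put

$$Y(w,j,x,T)=\big(X[t]w,\ \ X_j[t]-xX[t]w,\ \ X_{T_1}[t-1],\dots,X_{T_k}[t-1]\big).\tag{2}$$

By (C2), this is a form of width $k$.

ONSET enumerates all such tuples in which $x$ and the entries of $w$ are multiples of $1/M$. Here $M$ is a sufficiently large integer depending only on $K$. A tuple *passes* if its empirical signature is farther than $\delta/2$ from $\mathcal S$. A candidate $w$ is *accepted* if, for every $j$, some tuple $(w,j,x,T)$ passes.

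### 4.3 Structure Recovery

For each accepted $w$, record the set $\{i:|w_i|>1/(2K^2)\}$, discarding duplicates. Start with $P=\varnothing$. While some recorded set $F$ has exactly one element $m$ outside $P$, declare $F\setminus\{m\}$ to be the parents of $m$ and add $m$ to $P$.

**Theorem 6** (**Learning at any memory length**). *For every $K$ there is a constant $C$ with the following property. Let $d\ge2$ and $0<\eta<1$. Let the kernel lie in $\mathcal C(K)$ and the common noise law in $\mathcal N(K)$. Given*

$$N\ge C\log(d/\eta)$$

*pairs $(X[t],X[t-1])$, ONSET returns $\mathcal G$ with probability at least $1-\eta$, using at most $Nd^C$ operations, in either of these settings:*

*(a) the pairs are independent;*

*(b) the pairs are consecutive in one trajectory of length $N+1$, and $\mathbb Ee^{|\epsilon_i(t)|/K}\le K$.*

Theorem 4 shows that two of the hypotheses cannot be dropped when $K\ge25$. If Gaussian noise is admitted, or if (C3) is removed, then for every $N$ there are two different graphs with identical trajectory laws.

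## 5 Limitations

The results concern linear, time-invariant systems with independent shocks. The constants in Theorem 6, including the exponent of the running time, come from a compactness argument and are not explicit. The finite table $\mathcal S$ is part of the algorithm for each fixed $K$. ONSET therefore establishes a complexity bound, and we make no claim about its practical performance. Theorem 3 is a population statement with no estimation rate for distant lags.

## 6 Conclusion

With non-Gaussian noise, the history needed for causal discovery is governed by how long an effect can pause, regardless of how long it lasts. Uninterrupted carry-over requires exactly one lag, and regular systems can be learned from trajectories much shorter than their memory. With Gaussian noise, distant history can conceal the direction of an edge from any prescribed window.

## References

- Chan, K.-S., Ho, L.-H., and Tong, H. (2006). A note on time-reversibility of multivariate linear processes. *Biometrika* 93.
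- Cheng, Q. (1992). On the unique representation of non-Gaussian linear processes. *Annals of Statistics* 20.
- Cormack, A. M. (1963). Representation of a function by its line integrals, with some radiological applications. *Journal of Applied Physics* 34.
- Eriksson, J., and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters* 11.
- Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. (2015). Discovering temporal causal relations from subsampled data. *ICML*.
- Gouriéroux, C., Monfort, A., and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87.
- Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning* 49.
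- Hyvärinen, A., Zhang, K., Shimizu, S., and Hoyer, P. O. (2010). Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR* 11.
- Ibragimov, I. A. (2013). On the Skitovich–Darmois–Ramachandran theorem. *Theory of Probability and its Applications* 57.
- Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Li, F., Liu, Z., Zhao, Y., et al. (2026). Influence without confounding: Causal discovery from temporal data with long-term carry-over effects.
- Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44.
- Peters, J., and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Recke, C. O., Lumpp, S., Kushnerchuk, N., et al. (2026). Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.
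- Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Shimizu, S., et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12.
- Tank, A., Fox, E. B., and Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106.
- Veedu, M. S., Deka, D., and Salapaka, M. V. (2024). Information theoretically optimal sample complexity of learning dynamical directed acyclic graphs. *AISTATS*.

## A Appendix

### A.1 Proofs for the Theoretical Guarantees

#### A.1.1 Proof of Theorem 1

We use two classical results (see Kagan et al., 1973).

- *Marcinkiewicz's theorem.* If a characteristic function equals the exponential of a polynomial near zero, then the law is Gaussian.
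- *Cramér's theorem.* If a sum of two independent variables is Gaussian, then both are Gaussian.

**Step 1: reduction to the plane.** Pool the nonzero terms of both mixtures in one list. Put $\sigma_k=1$ for terms of the first mixture and $\sigma_k=-1$ for terms of the second.

Almost every linear map $\mathbb R^m\to\mathbb R^2$ keeps all $c_k$ nonzero and all non-parallel pairs non-parallel, since each of these countably many conditions fails on a null set. Apply such a map and rescale. Up to sign, the vectors become $\lambda_ke_k$, where

$$e_k=(\cos\theta_k,\sin\theta_k),\qquad \theta_k\in[0,\pi),\qquad 0<\lambda_k\le1,\qquad\sum_k\lambda_k^p<\infty.$$

Let $\varphi_1,\dots,\varphi_r$ be the characteristic functions of the source laws, and let $i(k)$ index the law of $\xi_k$. Choose $s_0>0$ so that none of them vanishes on $[-s_0,s_0]$. On this interval, $f_i=\log|\varphi_i|^2$ is even and continuous. For independent copies $\xi,\xi'$ with the $i$-th law,

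$$1-|\varphi_i(s)|^2=\mathbb E\big[1-\cos s(\xi-\xi')\big]\le2|s|^p\,\mathbb E|\xi-\xi'|^p.$$

Hence $|f_i(s)|\le C|s|^p$. The functions $\psi_k(s)=\sigma_kf_{i(k)}(\lambda_ks)$ therefore have summable supremum norms. Equality of the two laws gives

$$\sum_k\psi_k(u\cdot e_k)=0\qquad(\|u\|<s_0).\tag{3}$$

**Step 2: every angular harmonic is a polynomial.** For $n\ge0$ and $|s|<s_0$, define

$$Q_n(s)=\sum_ke^{2\mathrm in\theta_k}\psi_k(s).$$

Append a zero coordinate to each $e_k$, so that (3) holds on a ball in $\mathbb R^3$. Convolve it with a smooth radial probability density supported in a ball of radius $\varepsilon<s_0$. This replaces each $\psi_k$ by $\psi_k*\rho$, where $\rho$ is the one-dimensional marginal of the density. The function $\rho$ is even and is the same for all $k$.

The resulting series can be differentiated termwise. Applying $(\partial_1+\mathrm i\partial_2)^{2n}$ gives

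$$\sum_ke^{2\mathrm in\theta_k}(\psi_k*\rho)^{(2n)}(u\cdot e_k)=0\qquad(\|u\|<s_0-\varepsilon).$$

If $u$ is uniform on the sphere of radius $s$ in $\mathbb R^3$, then each $u\cdot e_k$ is uniform on $[-s,s]$. Averaging over this sphere yields

$$\int_{-s}^s(Q_n*\rho)^{(2n)}(x)\,dx=0\qquad(0<s<s_0-\varepsilon).$$

The integrand is even and continuous, so it vanishes. Thus $Q_n*\rho$ is a polynomial of degree less than $2n$ on this interval, and is zero if $n=0$. Letting $\varepsilon\to0$ shows the same for $Q_n$ on $(-s_0,s_0)$.

**Step 3: the degrees are bounded independently of $n$.** Let $\mathcal R$ consist of the functions $a:(0,1]\to\mathbb C$ that have finitely many nonzero values in each $[\varepsilon,1]$ and satisfy $\sum_\lambda|a(\lambda)|\lambda^p<\infty$. It is a commutative ring under the product

$$(ab)(\lambda)=\sum_{\lambda'\lambda''=\lambda}a(\lambda')b(\lambda'').$$

The functions $f$ on $(-s_0,s_0)$ that are bounded by a multiple of $|s|^p$ form an $\mathcal R$-module under

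$$(a\cdot f)(s)=\sum_\lambda a(\lambda)f(\lambda s).$$

The module identities follow from absolute convergence.

A polynomial in this module contains only powers $s^j$ with $j\ge p$. On these powers,

$$a\cdot s^j=\hat a(j)s^j,\qquad \hat a(j)=\sum_\lambda a(\lambda)\lambda^j.$$

So the action never increases the degree. If $a\ne0$, let $\lambda_*$ be the largest point with $a(\lambda_*)\ne0$. Dominated convergence gives $\lambda_*^{-j}\hat a(j)\to a(\lambda_*)$. Therefore

$$\hat a(j)\ne0\quad\text{for all sufficiently large }j.\tag{4}$$

Grouping terms by their law, we have $Q_n=\sum_{i=1}^rM_{ni}\cdot f_i$, where $M_{ni}\in\mathcal R$ is given by

$$M_{ni}(\lambda)=\sum_{k:\ i(k)=i,\ \lambda_k=\lambda}\sigma_ke^{2\mathrm in\theta_k}.$$

If all $M_{ni}$ vanish, then all $Q_n$ vanish. Otherwise, the matrix $(M_{ni})$ has only $r$ columns, so it has a nonzero minor $D$ of maximal size $q$. Let its rows be $n_1,\dots,n_q$.

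Border this minor by any row $n$ and any column $i$. The new determinant is zero, either by maximality or because a row or column repeats. Expanding along the added column gives

$$DM_{ni}=\sum_{l=1}^qE_{nl}M_{n_li},$$

where the signed cofactors $E_{nl}\in\mathcal R$ do not depend on $i$. Apply this identity to $f_i$ and sum over $i$:

$$D\cdot Q_n=\sum_{l=1}^qE_{nl}\cdot Q_{n_l}.$$

The right side has degree at most $2\max_ln_l$. The coefficient of $s^j$ on the left is $\hat D(j)$ times that of $Q_n$. Since $D$ does not depend on $n$, (4) gives one integer $J$ with $\deg Q_n\le J$ for all $n$.

**Step 4: isolating a direction.** For $\theta\in[0,\pi)$, dominated convergence gives

$$\sum_{k:\,\theta_k=\theta}\psi_k(s)=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}e^{-2\mathrm in\theta}Q_n(s).$$

A pointwise limit of polynomials of degree at most $J$ is a polynomial. So the left side is a polynomial.

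Suppose the second mixture has no non-Gaussian term at angle $\theta$. Its contribution to the left side is then a multiple of $s^2$. Hence the contribution of the first mixture is a polynomial too. That contribution is the logarithm of the characteristic function of

$$\sum_{k:\ \sigma_k=1,\ \theta_k=\theta}\lambda_k(\xi_k-\xi_k'),$$

where the $\xi_k'$ are independent copies. By Marcinkiewicz's theorem this sum is Gaussian. By Cramér's theorem, so is each $\xi_k$ in it. Thus every direction of the first mixture is a direction of the second. The converse follows by symmetry. $\square$

#### A.1.2 Proof of Lemma 1

Under Assumption 2, for $i\ne j$ the sequence $A_{ij}$ is the sum, over directed paths from $i$ to $j$, of the convolutions of their edge kernels. Also $A_{ii}(\tau)=\mathbf 1_{\{\tau=0\}}$. This proves the claim for sinks.

Otherwise, let $j$ be the first child of $i$ in a topological order. A longer path from $i$ to $j$ would pass through an earlier child. So the edge is the only path, and $A_{ij}=g_{ij}$. $\square$

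#### A.1.3 Proof of Theorem 2

By (1), $W_h$ is a mixture in which $\epsilon_i(t-\tau)$ has the vector

$$c_{i,\tau}=(a_i(\tau),a_i(\tau-1),\dots,a_i(\tau-h)).$$

By Theorem 1, its law determines the set of lines spanned by the nonzero $c_{i,\tau}$. By Definition 1, such a vector has its last $h$ blocks equal to zero exactly when $\tau=0$. The law therefore determines the $d$ distinct lines spanned by the rows of $A(0)=(I-g(0))^{-1}$.

We finish as in Shimizu et al. (2006). A second model with the same law has $a_i'(0)=\kappa_ia_{\pi(i)}(0)$ for some permutation $\pi$ and scalars $\kappa_i$. Since $A'_{ii}(0)=1$, we have $A_{\pi(i),i}(0)\ne0$. So $\pi(i)$ is either $i$ or an ancestor of $i$ in $\mathcal G$. Acyclicity forces $\pi$ to be the identity, and the unit diagonals force $\kappa_i=1$. Hence $g'(0)=g(0)$. The last assertion follows from Lemma 1. $\square$

#### A.1.4 Proof of Theorem 3

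Let primes denote a second model with the same window law. Theorem 2 gives $a_i'(0)=a_i(0)$. Suppose that $a_i'$ and $a_i$ agree up to lag $\tau$.

If $b_i(\tau)=0$, both vanish at lag $\tau+1$ by Definition 1. Otherwise, Theorem 1 shows that

$$(a_i'(\tau+1),b_i(\tau))=\kappa\,(a_l(\sigma+1),b_l(\sigma))$$

for some $\kappa\ne0$, some $l$ and some $\sigma\ge0$. The blocks are pairwise non-parallel, so $(l,\sigma)=(i,\tau)$ and $\kappa=1$. By induction $A'=A$, and therefore $g'=g$.

*(a)* Assumption 2 holds almost surely, so the model is in $\mathcal M_1\subset\mathcal M_2$. By Lemma 1, the only nonzero blocks with zero first half are $b_i(1)=(0,a_i(0))$ for sinks $i$. These are parallel to no other block. Blocks at lag zero are mutually non-parallel, because $A(0)$ is invertible.

Any remaining pair can be labelled $b_i(\tau),b_l(\sigma)$ so that $i$ is not a sink, $\tau\ge1$, and one of two cases holds: either $\sigma<\tau$, or $\sigma=\tau$ and $i$ precedes $l$ in a topological order. Take the child $j$ of $i$ from Lemma 1. Neither $b_l(\sigma)$ nor the nonzero vector $a_i(\tau-1)$ depends on $g_{ij}(\tau)$, whereas $A_{ij}(\tau)=g_{ij}(\tau)$. Given the other entries up to lag $\tau$, at most one value of $g_{ij}(\tau)$ makes the pair parallel. This has probability zero, and there are countably many pairs.

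*(b)* For $\tau\ge1$, the matrix $A(\tau)$ equals $A(0)g(\tau)A(0)$ plus a function of earlier lags. So it has a conditional density given those lags. Since $d\ge2$, its rows are almost surely nonzero, mutually non-parallel, and non-parallel to all earlier rows. $\square$

#### A.1.5 Proof of Theorem 4

We construct a model with edges $1\to2$, $1\to3$, $2\to3$ whose window law is invariant under exchanging $X_2$ and $X_3$. Exchanging the two labels gives the second model. We may prescribe $A_{12}=g_{12}$, $A_{23}=g_{23}$ and $A_{13}$ freely, and then set

$$g_{13}=A_{13}-g_{12}*g_{23}.\tag{5}$$

*(a)* First let $h=1$. Take

$$g_{23}(\tau)=2^{-\tau-1},\qquad A_{12}=(1,\tfrac12,1,\tfrac14,\tfrac18,\tfrac1{16},\dots),\qquad A_{13}=(1,1,0,0,\dots).$$

Then $g_{13}(0)=g_{13}(1)=1/2$, and $g_{13}(\tau)<0$ for $\tau\ge2$. So Assumption 2 and (C1) hold. The sums in (C2) are at most $4$. The nonzero responses, each occurring once, are

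$$(1,1,1),\quad(0,\tfrac12,1),\quad(0,1,\tfrac12),\quad(0,1,0),\quad(0,0,1),$$

together with $(0,2^{-n},0)$ and $(0,0,2^{-n})$ for $n\ge2$. This list is invariant under the exchange. Since the shocks are i.i.d., so is the law of $X[t]$.

For general $h$, move $g(\tau)$ to lag $h\tau$ and put zeros at the other lags. The new model is in $\mathcal M_h$ and still satisfies (C1) and (C2). Its window $W_{h-1}$ consists of $h$ independent copies of the snapshot above.

*(b)* We may take the noise variance to be one. Let $g_{23}=b$, where $b(\tau)=-2^{-\tau}$ for $\tau\ge0$ and $b(\tau)=0$ for $\tau<0$. For $n\in\mathbb Z$, define

$$R(n)=b(-n)-b(n)-\tfrac43\,2^{-|n|},\qquad R_h(n)=R(n)\mathbf 1_{\{|n|\le h\}}.$$

Let $q(0)=5/3$, $q(\pm1)=-2/3$, and $q=0$ elsewhere. Direct substitution shows that $q$ is the convolution inverse of $n\mapsto2^{-|n|}$. With $D=4h+2$, set

$$s(\tau)=2\max\{2^{-\tau},2^{-|\tau-D|}\}\quad(\tau\ge0),\qquad f(D+n)=-\tfrac18(q*R_h)(n)\quad(n\in\mathbb Z).$$

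Take $A_{12}=s+f$ and $A_{13}=s-f$. The sequence $f$ is supported on $|\tau-D|\le h+1$, so $f(\tau)=0$ for $\tau\le h$.

We first check the assumptions. Since $|R(n)|\le\frac73 2^{-|n|}$,

$$|f(D+n)|\le\tfrac18\cdot\tfrac73\cdot\tfrac{13}3\,2^{-|n|}<2\cdot2^{-|n|}.$$

Thus $|f|<s$, and both $A_{12}$ and $A_{13}$ are positive. Since $b$ is negative, (5) shows that $g_{13}$ is positive. This proves Assumption 2.

The instantaneous weights are $2$, $4$ and $-1$, which gives (C1). Since $\sum_\tau s(\tau)\le10$, the sums in (C2) are at most $23$. Finally, $s(\tau)\le\|a_1(\tau)\|_\infty\le2s(\tau)$ and $s(\tau+1)\le2s(\tau)$, while the norms of $a_2$ and $a_3$ are nonincreasing. So (C3) holds.

Now put $S=X_2+X_3$ and $\Delta=X_2-X_3$. Then

$$S=2s*\epsilon_1+\epsilon_2+b*\epsilon_2+\epsilon_3,\qquad \Delta=2f*\epsilon_1+\epsilon_2-b*\epsilon_2-\epsilon_3.$$

Let $|m|\le h$. We have $\operatorname{Cov}(\Delta[t+m],X_1[t])=2f(m)=0$. The shocks $\epsilon_2$ and $\epsilon_3$ contribute exactly $R(m)$ to the covariance with $S[t]$, so

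$$\operatorname{Cov}(\Delta[t+m],S[t])=R(m)+4\sum_{|n|\le h+1}f(D+n)\,s(D+n-m).$$

In this sum $|n-m|\le D/2$, and hence $s(D+n-m)=2\cdot2^{-|n-m|}$. The covariance therefore equals

$$R(m)-\sum_n(q*R_h)(n)\,2^{-|m-n|}=R(m)-R_h(m)=0.$$

Within the window, the centered Gaussian vector of $\Delta$-values is thus independent of all values of $X_1$ and $S$. Changing its sign preserves the joint law, and this change exchanges $X_2$ and $X_3$. $\square$

### A.2 Proofs for ONSET

#### A.2.1 Proof of Lemma 2

Suppose the lemma fails. Then for every $k$ there are an exposed form and a covered form of width $k$ whose signatures are within $1/k$. Pad their coefficient vectors with zeros to obtain infinite sequences.

**Passing to the limit.** Give a coefficient vector $c=(c_1,c_2,\dots)$ the weight $\sum_r2^{-r}|c_r|$. The weights in each form sum to at most $L$. List the nonzero terms by decreasing weight, adding zero terms if the list is finite. The $n$-th term has weight at most $L/n$.

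By a diagonal argument, pass to a subsequence on which, in both families of forms, every coordinate of every coefficient vector converges and the noise law converges weakly in $\mathcal N(K)$. By Fatou's lemma, the limiting coefficients have $\ell^1$ norm at most $L$ in each coordinate.

In coordinate $r$, the terms after the $n$-th have total variance at most $K\cdot L\cdot2^rL/n$. This bound is uniform in $k$ and also holds in the limit. Finite partial sums converge in law, so all finite-dimensional laws converge to those of the limiting forms.

Every finitely supported rational vector belongs to $\Omega_k$ for large $k$. The two limiting forms therefore have the same finite-dimensional laws. Both have non-Gaussian sources.

**The limiting coefficients.** The distinguished term of an exposed form has weight at least $\alpha/2$, so its position is at most $2L/\alpha$. The first limit thus contains a vector $(u,v,0)$ with $uv\ne0$.

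Now take any vector $(u',v',z')$ of the second limit with $u'v'\ne0$. For large $k$, the covering condition applies to the corresponding term. It gives an index $r\le2L/|u'|$ at which the $z$-entry has absolute value at least $|u'|/(2L)$. One such index recurs infinitely often, so $z'\ne0$.

**Contradiction.** Choose numbers $\gamma_r\in[0,2^{-r}]$ such that $\sum_r\gamma_rz'_r\ne0$ for each of the countably many nonzero $z'$. Independent uniform choices work almost surely. Apply the map

$$(u,v,z)\mapsto\Big(u,v,\sum_r\gamma_rz_r\Big)$$

to both limits. All series converge absolutely in $L^1$, so we obtain two mixtures in $\mathbb R^3$ with the same law. The first has a direction $(u,v,0)$ with $uv\neq0$. The second has no such direction. This contradicts Theorem 1 with $p=2$. $\square$

#### A.2.2 Proof of Theorem 6

Let $B_m$ be column $m$ of $I-g(0)=A(0)^{-1}$. Its support $F_m$ consists of $m$ and its parents, and $1\le\|B_m\|_\infty\le K$. For a candidate $w$, write $y=A(0)w$. Then $y_i$ is the coefficient of $\epsilon_i(t)$ in $X[t]w$.

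Let $\mathcal E$ be the event that every enumerated empirical signature is within $\delta/8$ of its population value. We first show that ONSET is correct on $\mathcal E$.

**Step 1: a rounded multiple of each $B_m$ is accepted.** Take $w=B_m/\|B_m\|_\infty$. Given $j$, put $x=A_{mj}(0)\|B_m\|_\infty$, so that $|x|\le K^2$. The only current shock in $X[t]w$ is $\epsilon_m(t)$, and it cancels in $X_j[t]-xX[t]w$.

Every shock shared by the first two coordinates of (2) is therefore some $\epsilon_i(t-\tau)$ with $\tau\ge1$. By (C3), its coefficient $u=a_i(\tau)w$ satisfies

$$|u|\le(K+1)\|a_i(\tau)\|_\infty\le L\|a_i(\tau-1)\|_\infty.$$

So some coordinate of $X[t-1]$ contains this shock with a coefficient of absolute value at least $|u|/L$.

Order the shared shocks by decreasing $|u|$. For $r\le k$, let $T_r$ be such a coordinate for the $r$-th shock, or any node if there is no $r$-th shock. The $r$-th shock has $r\le L/|u|$. Hence $Y(w,j,x,T)$ is covered.

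Round $w$ and $x$ to the nearest multiples of $1/M$. This preserves the zero entries of $w$, its maximum norm, and the bound on $x$. Since $\mathbb E|X_j[t]|\le K^{3/2}$, the signature moves by at most $C_1/M$, where $C_1$ depends only on $K$. Choose $M\ge8C_1/\delta$. By Lemma 2, on $\mathcal E$ the empirical signature of the rounded tuple is at distance at least $3\delta/4$ from $\mathcal S$. The tuple passes, and so the rounded candidate is accepted.

The nonzero entries of $w$ have absolute value at least $1/K^2$. If also $M\ge4K^2$, the recorded set is $F_m$.

**Step 2: an accepted candidate contains at most one large current shock.** Suppose that $|y_l|,|y_m|\ge\beta$, where $l$ precedes $m$ in a topological order of $\mathcal G$. Then $A_{ml}(0)=0$. With $j=l$, the shocks $\epsilon_l(t)$ and $\epsilon_m(t)$ enter the second coordinate of (2) with coefficients

$$1-xy_l\qquad\text{and}\qquad-xy_m.$$

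We have $|y_l|\le L$. If $|x|\le1/(2L)$, the first coefficient has absolute value at least $1/2$. Otherwise the second has absolute value at least $\alpha$. Neither shock enters $X[t-1]$.

Thus $Y(w,l,x,T)$ is exposed for every $x$ and $T$. On $\mathcal E$, its empirical signature is within $\delta/4$ of $\mathcal S$. So $w$ is rejected.

**Step 3: the recorded sets determine $\mathcal G$.** Let $w$ be accepted, let $m$ maximize $|y_m|$, and put $\zeta=w-y_mB_m$. Step 2 gives $\|A(0)\zeta\|_\infty\le\beta$.

The support of $\zeta$ has at most $2K+2$ elements. The corresponding principal submatrix of $A(0)$ is unit triangular in a topological order, with entries bounded by $K$. Back substitution gives

$$\|\zeta\|_\infty\le(K+1)^{2K+2}\beta=\frac1{8K^2}.$$

Since $\|w\|_\infty=1$, it follows that $|y_m|\ge7/(8K)$. Therefore $|w_i|\ge3/(4K^2)$ for $i\in F_m$, and $|w_i|\le1/(8K^2)$ otherwise. Together with Step 1, this shows that the recorded sets are exactly $F_1,\dots,F_d$.

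In the final loop, we claim that $F_m\subseteq P$ whenever $m\in P$. Assume this holds at some stage. A set $F_m$ with exactly one element outside $P$ then has $m\notin P$, so that element is $m$. The declared parents are correct, and the claim persists. The first node outside $P$ in a topological order always supplies such a set. Hence the output is $\mathcal G$.

**Step 4: concentration.** There are at most $C_2d^{K+k+2}$ choices of a tuple and a frequency, where $C_2$ depends only on $K$. This gives the running time. In setting (a), Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\eta$ for the stated $N$.

In setting (b), fix a tuple and $\omega\in\Omega_k$. Write $Y_t$ for (2) at time $t$. Then

$$\omega\cdot Y_t=\sum_{i}\sum_{\tau\ge0}c_{i,\tau}\epsilon_i(t-\tau),\qquad\sum_{i,\tau}|c_{i,\tau}|\le\Lambda:=k(k+2)L.$$

Let $H$ be the real or imaginary part of $N^{-1}\sum_{t=1}^Ne^{\mathrm i\omega\cdot Y_t}$. As a function of $\epsilon_i(s)$, it is Lipschitz with constant

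$$\ell_{i,s}=\frac1N\sum_{t=1}^N|c_{i,t-s}|,$$

where $c_{i,\tau}=0$ for $\tau<0$. We have $\sup\ell_{i,s}\le\Lambda/N$ and $\sum\ell_{i,s}\le\Lambda$. Thus $\sum\ell_{i,s}^2\le\Lambda^2/N$, whatever the duration of the responses.

Reveal the countably many shocks in any order. The Doob martingale of the bounded variable $H$ converges to $H$. Its increment $\Delta$ at $\epsilon_i(s)$ satisfies $|\Delta|\le\ell_{i,s}V$, where $V=|\epsilon_i(s)|+\sqrt K$ is independent of the shocks already revealed.

For $|\lambda|\le N/(2K\Lambda)$, the inequality $e^z\le1+z+z^2e^{|z|}$ gives

$$\mathbb E[e^{\lambda\Delta}\mid\text{revealed shocks}]\le1+\lambda^2\ell_{i,s}^2\,\mathbb E\big[V^2e^{V/(2K)}\big]\le e^{C_3\lambda^2\ell_{i,s}^2}.$$

By the exponential moment assumption, $C_3$ depends only on $K$. Hence

$$\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{C_3\lambda^2\Lambda^2/N}.$$

Apply Markov's inequality with $\lambda=\pm c_0N$, for a sufficiently small $c_0=c_0(K)>0$. This yields

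$$\Pr\big(|H-\mathbb EH|>\delta/16\big)\le2e^{-cN}$$

with $c=c(K)>0$. A union bound gives $\Pr(\mathcal E)\ge1-\eta$ whenever $N\ge C\log(d/\eta)$. $\square$
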